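\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\pr}{\mathcal{R}_\Delta}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}

\title{What Auxiliary Neurons Reveal about Shape and Decoding Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two neural populations can be compared by the shapes of their responses or by the signals that linear decoders extract from them. Harvey, Lipshutz and Williams proved that the resulting distances bound each other from both sides. Their proof draws on quantum information theory, and its harder half rests on the Powers--St\o rmer inequality. Here we obtain the same bounds from elementary geometry. We add auxiliary neurons to both populations until their kernel matrices agree, align the enlarged populations exactly, and then silence the added neurons. The Pythagorean theorem gives the remaining alignment error exactly, and this error is the desired upper bound on the Procrustes distance. The lower bound is one application of the Cauchy--Schwarz inequality. No assumptions on rank, population size or normalization are needed.
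\end{abstract}

\section{Introduction}

Measures of similarity between neural representations tend to follow one of two designs. Some compare kernel matrices, as in centered kernel alignment (CKA) \cite{kornblith} and the GULP distance \cite{gulp}. Others fit an explicit alignment between two point clouds, as in the Procrustes shape distance \cite{williams}. Harvey, Lipshutz and Williams \cite{harvey} interpreted the first family through optimal linear readouts. Their main result \cite[Proposition~3]{harvey} then connects the two families, with upper and lower bounds on the Procrustes distance in terms of an average decoding distance.

The underlying inequalities have a long history. Comparisons of this kind were studied for operator algebras by Bures \cite{bures} and Araki \cite{araki}, and for kernels of unit trace the bounds are the inequalities of Fuchs and van de Graaf \cite{fvdg}. The proof in \cite{harvey} passes to the Bures distance. For the lower bound it uses Uhlmann's theorem, an eigenvalue calculation, and monotonicity under the partial trace. For the upper bound it cites the Powers--St\o rmer inequality \cite{ps}. That inequality also underlies the textbook treatment of Watrous \cite[Section~3.2]{watrous} and the recent Procrustes bounds of Maystre et al.\ \cite{maystre} and of Yamins and Nayebi \cite[Lemma~22]{yamins}. The other standard route \cite{fvdg} uses a measurement that attains the quantum fidelity.

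Can one instead construct a good alignment directly from the difference of the two kernels? We show that one can, and that its squared error \emph{equals} the nuclear norm of that difference. This argument is our contribution. It starts by adding the negative and positive parts of the difference to the two kernels, a familiar device that appears, for example, in Ozawa's proof of a generalized Powers--St\o rmer inequality (see \cite{ogata}). That proof continues with operator monotonicity, where we use only the orthogonality of the two parts. For the lower bound we borrow a standard Cauchy--Schwarz estimate from operator algebras (e.g.\ \cite[Lemma~2.10]{haagerup}). We do not know of an earlier appearance of our upper bound argument, although we have not compared it with the operator-algebraic proofs in \cite{bures,araki}.

\section{Framework for Comparing Representations}

Let $X\in\reals^{M\times N_X}$ and $Y\in\reals^{M\times N_Y}$ record the responses of two populations, with one row per stimulus and one column per neuron. The columns are centered in \cite{harvey}, but the proof does not need this. We write $\langle A,B\rangle=\Tr[A^\top B]$ for the Frobenius inner product, $\|\cdot\|_F$ for its norm, and $\|\cdot\|_*$ for the nuclear norm, which is the sum of the singular values.

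\subsection{Comparison by linear decoding}

We follow the setup of \cite{harvey}. Given a target $z\in\reals^M$ and a symmetric positive definite penalty matrix $G(X)$, the readout weights maximize $\frac1M z^\top Xw-\frac12 w^\top G(X)w$. The solution is $w^*=\frac1M G(X)^{-1}X^\top z$, and likewise $v^*=\frac1M G(Y)^{-1}Y^\top z$ for the second population. Define the normalized responses
\[
\tX=\tfrac1{\sqrt M}XG(X)^{-1/2},\qquad \tY=\tfrac1{\sqrt M}YG(Y)^{-1/2},
\]
their kernels $K_X=\tX\tX^\top$ and $K_Y=\tY\tY^\top$, and the difference $\Delta=K_X-K_Y$. Then $Xw^*-Yv^*=\Delta z$. As in \cite{harvey}, the target is random with $\E[zz^\top]=I$, so the average decoding distance $\cD$ satisfies
\[
\cD^2:=\E\|Xw^*-Yv^*\|_2^2=\Tr\big[\Delta\,\E[zz^\top]\,\Delta\big]=\|\Delta\|_F^2 .
\]
The participation ratio of $\Delta$ is $\pr=\|\Delta\|_*^2/\|\Delta\|_F^2$ \cite[Appendix~A.1]{harvey}. Hence
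\begin{equation}\label{eq:nuclear}
\pr\cD^2=\|\Delta\|_*^2 ,
\end{equation}
where the left side is read as zero if $\Delta=0$.

\subsection{Comparison by shape}

For $A,B\in\reals^{M\times n}$, the Procrustes distance is
\[
\cP(A,B)=\min_{Q\in\mathcal O(n)}\|A-BQ\|_F ,
\]
where $\mathcal O(n)$ is the orthogonal group. If the widths differ, the narrower matrix is first padded with zero columns. We use two textbook properties, which we derive for completeness from Sch\"onemann's solution of the minimization \cite{schonemann}.

\begin{lemma}\label{lem:basic}
Let $A,B\in\reals^{M\times n}$.
\begin{enumerate}
\item[(a)] Appending zero columns to $A$ and $B$ does not change $\cP(A,B)$.
\item[(b)] If $AA^\top=BB^\top$, then $A=BQ$ for some $Q\in\mathcal O(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a singular value decomposition $A^\top B=U\Sigma V^\top$. For orthogonal $Q$ we have $\langle A,BQ\rangle=\Tr[\Sigma V^\top QU]\le\Tr\Sigma$, with equality at $Q=VU^\top$. Thus
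\begin{equation}\label{eq:closed}
\cP(A,B)^2=\|A\|_F^2+\|B\|_F^2-2\|A^\top B\|_* .
\end{equation}
Zero columns change none of these three terms, which gives (a). In (b) we have $(A^\top B)(A^\top B)^\top=(A^\top A)^2$, so $\|A^\top B\|_*=\|A\|_F^2=\|B\|_F^2$ and $\cP(A,B)=0$.
\end{proof}

\section{Bounding Shape Distance by Decoding Distance}

The following is Proposition~3 of \cite{harvey}, in both of the forms given there.

\begin{proposition}\label{prop:main}
Let $\alpha=\Tr K_X$, $\beta=\Tr K_Y$ and $\cP=\cP(\tX,\tY)$. Then
\begin{equation}\label{eq:first}
(\alpha+\beta)-\sqrt{(\alpha+\beta)^2-\pr\cD^2}\;\le\;\cP^2\;\le\;\sqrt{\pr\cD^2}.
\end{equation}
When $\Delta\ne0$, so that $\pr$ is defined, we also have
\begin{equation}\label{eq:second}
\frac{\cP^4}{\pr}\;\le\;\cD^2\;\le\;\frac{2(\alpha+\beta)\cP^2-\cP^4}{\pr}.
\end{equation}
\end{proposition}

For the proof, pad $\tX$ and $\tY$ to a common width $N$. Write $\Delta=\sum_{i=1}^M\lambda_iu_iu_i^\top$ with orthonormal $u_i$, so that $\|\Delta\|_*=\sum_i|\lambda_i|$.

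\subsection{Lower bound}

Put $A=\tX$ and $B=\tY Q$, with $Q\in\mathcal O(N)$ chosen so that $\|A-B\|_F=\cP$. The parallelogram law gives $\|A+B\|_F^2=2(\alpha+\beta)-\cP^2$. Let $J$ be the symmetric orthogonal matrix that negates $u_i$ when $\lambda_i<0$ and fixes it otherwise. Since $\langle A,JB\rangle=\langle B,JA\rangle$,
\[
\|\Delta\|_*=\Tr[J\Delta]=\langle A,JA\rangle-\langle B,JB\rangle=\langle A-B,\,J(A+B)\rangle .
\]
By Cauchy--Schwarz,
\[
\|\Delta\|_*^2\;\le\;\cP^2\big(2(\alpha+\beta)-\cP^2\big)=(\alpha+\beta)^2-(\alpha+\beta-\cP^2)^2 .
\]
In view of \eqref{eq:nuclear}, this is the right inequality in \eqref{eq:second}. It also shows that $(\alpha+\beta)^2-\pr\cD^2\ge(\alpha+\beta-\cP^2)^2$, and taking square roots gives the left inequality in \eqref{eq:first}.

\subsection{Upper bound}

Let $L_+$ and $L_-$ be the $M\times M$ matrices whose $i$th columns are $\sqrt{\max(\lambda_i,0)}\,u_i$ and $\sqrt{\max(-\lambda_i,0)}\,u_i$, respectively. Then
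\[
\tX\tX^\top+L_-L_-^\top=\tY\tY^\top+L_+L_+^\top
\qquad\text{and}\qquad L_-^\top L_+=0 .
\]
By the first identity and Lemma~\ref{lem:basic}(b), there is a $Q\in\mathcal O(N+M)$ with $[\,\tX\;\;L_-\,]=[\,\tY\;\;L_+\,]\,Q$. Rearranging,
\begin{equation}\label{eq:residual}
[\,\tX\;\;0\,]-[\,\tY\;\;0\,]\,Q\;=\;[\,0\;\;L_+\,]\,Q-[\,0\;\;L_-\,].
\end{equation}
The two terms on the right are orthogonal, because $[\,0\;\;L_-\,]^\top[\,0\;\;L_+\,]\,Q=0$ by the second identity. Lemma~\ref{lem:basic}(a) and the Pythagorean theorem now give
\[
\cP^2\;\le\;\big\|[\,\tX\;\;0\,]-[\,\tY\;\;0\,]\,Q\big\|_F^2=\|L_+\|_F^2+\|L_-\|_F^2=\sum_i|\lambda_i|=\|\Delta\|_* .
\]
By \eqref{eq:nuclear}, this is the right inequality in \eqref{eq:first}, and its square is the left inequality in \eqref{eq:second}. The proof of Proposition~\ref{prop:main} is complete. \qed

\section{Discussion}

The upper bound has a direct reading in terms of neurons. Each eigenvector $u_i$ is a tuning pattern that one population expresses more strongly than the other, by an amount $|\lambda_i|$. We give the weaker population one more neuron, with tuning curve $\sqrt{|\lambda_i|}\,u_i$. The two populations then have the same shape and can be superimposed. Silencing the new neurons moves each point cloud, and the two displacements are orthogonal. The alignment $Q$ cannot disturb this, since it mixes neurons and the orthogonality holds across stimuli.

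The shortest earlier proof of this bound that we know runs through the Powers--St\o rmer inequality, and it needs Lemma~\ref{lem:basic} or an equivalent as well. It first replaces both representations by the positive square roots of their kernels, so that $\cP\le\|S\|_F$ for $S=K_X^{1/2}-K_Y^{1/2}$. It must then prove $\|S\|_F^2\le\|\Delta\|_*$. To do so, one sets $T=K_X^{1/2}+K_Y^{1/2}$, writes $\Delta=\frac12(ST+TS)$, diagonalizes $S$, bounds $\|\Delta\|_*$ below by the absolute diagonal entries in that basis, and applies $-T\preceq S\preceq T$. This takes the spectral decompositions of $K_X$, $K_Y$ and $S$, followed by two matrix estimates. Identity \eqref{eq:residual} replaces all of these steps. It uses only the decomposition of $\Delta$ already present in the lower bound, and the only inequality left is that a minimum is at most one of its candidates. We do not recover the Powers--St\o rmer inequality itself, which concerns one particular alignment. The saving comes from the fact that Proposition~\ref{prop:main} lets us choose the alignment.

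The same argument simplifies other results. For instance, $\Delta$ has rank at most $2N$, so $\|\Delta\|_*\le\sqrt{2N}\,\|\Delta\|_F$, and we obtain the bound $\cP\le(2N)^{1/4}\|\Delta\|_F^{1/2}$ of \cite[Theorem~1]{maystre}. Finally, Harvey et al.\ observe that both of their bounds are attained and that $\pr\ge2$ when $\alpha=\beta$. Appendix~\ref{app:sharp} verifies these two remarks, which play no part in the proof above.

\appendix
\section{Appendix}\label{app:sharp}

\subsection{The smallest participation ratio}

Suppose $\alpha=\beta$ and $\Delta\neq0$. Then $\Tr\Delta=0$, so the positive eigenvalues sum to $\|\Delta\|_*/2$, as do the absolute values of the negative ones. A sum of squares of nonnegative numbers is at most the square of their sum. Hence $\|\Delta\|_F^2\le2(\|\Delta\|_*/2)^2$, that is, $\pr\ge2$.

\subsection{Representations that attain the bounds}

Take $G=I$ and $M\ge2k+2$. Choose $U,V\in\reals^{M\times k}$ and $c\in\reals^M$, each of unit Frobenius norm, whose column spaces are orthogonal to one another and to the all-ones vector. Fix $0<t\le1$. Both pairs below are centered and have $\alpha=\beta=1$ and $\Delta=t(UU^\top-VV^\top)$, so that $\pr\cD^2=\|\Delta\|_*^2=4t^2$.

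\paragraph{Lower bound.}
Let $p=\sqrt{(1+t)/2}$ and $q=\sqrt{(1-t)/2}$, and set $\tX=[\,pU\;\;qV\,]$ and $\tY=[\,qU\;\;pV\,]$. Then $\tX^\top\tY$ is positive semidefinite with trace $2pq=\sqrt{1-t^2}$. By \eqref{eq:closed}, $\cP^2=2-\sqrt{4-4t^2}$, which is the left side of \eqref{eq:first}.

\paragraph{Upper bound.}
Set $\tX=[\,\sqrt t\,U\;\;\sqrt{1-t}\,c\,]$ and $\tY=[\,\sqrt t\,V\;\;\sqrt{1-t}\,c\,]$. Then $\|\tX^\top\tY\|_*=1-t$. By \eqref{eq:closed}, $\cP^2=2t$, which is the right side of \eqref{eq:first}.

\medskip
As the singular values of $U$ and $V$ vary, $\pr=4/(\|UU^\top\|_F^2+\|VV^\top\|_F^2)$ takes every value in $[2,2k]$. So for $\alpha=\beta=1$ and sufficiently many stimuli, both bounds are attained at every $\pr\ge2$ and every $0<\cD\le2/\sqrt{\pr}$.

\end{document}
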